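# When Can Thresholding Orthogonal Matching Pursuit Stop? Sharp Bounds for Fourier Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding Orthogonal Matching Pursuit (TOMP) stops when no column of the measurement matrix has correlation above $\tau$ with the normalized residual. We ask how much of a sparse scene can remain in a residual that passes this test. We consider $N$ uniform Fourier measurements and a fine grid covering the whole field of view, with no assumption on the separation or amplitudes of the sources. In dimension one, if a residual is orthogonal to $n$ columns, then adding any $M$ columns removes energy at most $C\min\{N,M(M+n)\}$ times its largest squared correlation, and this order is sharp. In dimension $d$, for $C_dN^{-1/2}\le\tau\le1$, the least number of sources that TOMP can mistake for pure noise is of order $\tau^{-1/d}$. For noiseless one-dimensional data, a fixed number of sources and $\tau\asymp\sqrt{\log N/N}$, TOMP either finds every source or returns at least a constant times $N/\log N$ false ones. The second alternative occurs already for two sources with orthogonal columns.

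**Key words.** Passive Array Imaging, OMP, Stopping Rule, Exponential Sums

**AMS subject classifications.** 68U10, 94A12, 42A05

## 1. Introduction

Imaging of $M$ point sources leads to a linear system

$$\mathcal A\boldsymbol\rho+\mathbf e=\mathbf b,\tag{1.1}$$

where $\mathcal A\in\mathbb C^{N\times K}$ has unit columns, $\boldsymbol\rho$ has $M$ nonzero entries, and $\mathbf e$ is noise. Le and Novikov [12] solve it with TOMP, which runs Orthogonal Matching Pursuit (OMP) until the residual $\mathbf r$ satisfies

$$\|\mathcal A^*\mathbf r\|_\infty\le\tau\|\mathbf r\|_2 .\tag{1.2}$$

They take $\tau\asymp\sqrt{\log N/N}$, so that pure noise passes the test with high probability, whatever its size. They prove exact support recovery under conditions on the *vicinities* of the sources, which are the sets of columns nearly parallel to the true ones.

Those conditions fail when sources are close together or the grid is very fine. The converse question then matters: *does a residual that passes (1.2) have to be free of signal?* Nearly parallel columns can cancel, and the result may correlate with no single column. The residual is especially exposed to this, because it contains the selected columns as well as the true ones.

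We determine the worst possible cancellation for uniform Fourier measurements over a full field of view. Informally, our findings are as follows. The precise statements are in section 5.

**Theorem 1.1.** *In dimension one, if TOMP stops after $n$ steps and $M(M+n)\ll\tau^{-2}$, then no $M$ further sources can appreciably improve its fit to the data. The quantity $M(M+n)$ in the underlying inequality is optimal. In dimension $d$, for $N^{-1/2}\ll\tau\le1$, the smallest scene that passes for pure noise has about $\tau^{-1/d}$ sources.*

This reliability has a price. TOMP can never correct an error of one pixel on a fine grid, and on noiseless data the stopping rule does not let it ignore that error. In dimension one, a single such error forces about $N/\log N$ false sources or more when $M$ is fixed.

Section 2 gives the imaging model, section 3 reviews earlier work, and section 4 recalls the algorithm. The results are stated in section 5, illustrated in section 6, and proved in section 7.

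## 2. Passive Array Imaging

Let $d,L\ge1$ be integers, $N=(2L+1)^d$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. A unit source at $x\in\mathbb T^d$ produces the data

$$\mathbf a(x)=N^{-1/2}\big(e^{ik\cdot x}\big)_{k\in\{-L,\dots,L\}^d}.$$

For $d=1$ this is, up to a phase, the normalized Green's function vector for one receiver and $N$ equally spaced frequencies, with $x$ proportional to range. For $d=2$ it is the usual far-field, narrow-band model of range and cross-range imaging.

The image window is all of $\mathbb T^d$. The columns of $\mathcal A$ are the vectors $\mathbf a(x)$ with $x$ on the uniform grid of meshsize $h=2\pi/K_1$, so $K=K_1^d$. Throughout we assume

$$K_1\ge4d(2L+1).\tag{2.1}$$

There is no upper bound on $K_1$. We identify columns with grid points and write $|x|$ for the distance to $0$ in $\mathbb T$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$. Their values may change from line to line.

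## 3. Earlier Bounds for Coherent Matrices

For $S\subset\mathbb T^d$, let $P_S$ be the orthogonal projection onto the span of $\{\mathbf a(x):x\in S\}$. If $P_X\mathbf r=0$ and $|Z|=M$, for grid sets $X$ and $Z$, the standard estimate is

$$\|P_{X\cup Z}\mathbf r\|_2^2\le\frac{M\,\|\mathcal A^*\mathbf r\|_\infty^2}{\lambda_{\min}(\mathcal A_{X\cup Z}^*\mathcal A_{X\cup Z})}.$$

Estimates of this type underlie the analysis of greedy selection by Das and Kempe [6]. They become useless on fine grids. For $s$ adjacent pixels on a line, the eigenvalue scales like $h^{2(s-1)}$ as $h\to0$ [7].

Bounds free of separation come from the study of exponential sums [4, 5, 17]. The strongest that we know is due to Cai, Chen, Shao and Wang [3]. They approximate any $M$-term sum on an interval by a function whose spectrum has measure $M^2$ times logarithmic factors. In continuous time, this gives our upper bound up to logarithms when $d=1$, $n=0$ and the data are noiseless. Applied to a residual, it gives $(M+n)^2$ times logarithms.

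We remove the logarithms, allow arbitrary data, and replace $(M+n)^2$ by the sharp $M(M+n)$. For fixed $M$, this last improvement raises the guaranteed number of false sources from roughly $\sqrt N$ to roughly $N$. It comes from the orthogonality of the residual to the selected columns.

Other limitations of OMP are known. Some supports are unreachable [15], and exact recovery in continuous dictionaries requires special kernels [8]. Fannjiang and Liao [10] modify OMP to exclude the vicinities of selected points. In our model such an exclusion, with a fixed radius in Rayleigh units, happens automatically.

Several of our tools have precedents.

- The one-sided filter in section 7.3 is the dual form of an inequality of Kós [11] and Erdélyi [9]; see also Ostrovskii [13].
- Polynomial concentration at an endpoint is the source of the lower bounds in [4, 5].
- Piecewise monotonicity of rational functions is used in [3].
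- The auxiliary function in Lemma 7.1 is modeled on the computation of the analytic capacity of linear sets [14].
- Separating greedily chosen maxima by a derivative bound is standard for Leja points [16].

## 4. Thresholding Orthogonal Matching Pursuit

The *image* of $\mathbf v\in\mathbb C^N$ is the function $v(x)=\mathbf a(x)^*\mathbf v$. The images form the space $\mathcal T_L$ of trigonometric polynomials of degree at most $L$ in each variable. We put $\|v\|^2=N\operatorname{mean}|v|^2$, where the mean is over $\mathbb T^d$. Then $\|v\|=\|\mathbf v\|_2$.

**Algorithm 4.1 (TOMP [12]).** Start with $\Omega=\emptyset$ and repeat the following steps.

1. Set $\mathbf r=(I-P_\Omega)\mathbf b$.
2. If (1.2) holds, output $\Omega$ and stop.
3. Add to $\Omega$ any grid point that maximizes $|r(x)|$ over the grid.

The image $r$ vanishes on $\Omega$, and the algorithm selects at most $N$ points. Two vectors have the same projection $P_S$ exactly when their images agree on $S$. Therefore

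$$\|P_S\mathbf v\|_2=\min\{\|F\|:\ F\in\mathcal T_L,\ F=v\text{ on }S\}.\tag{4.1}$$

We use Bernstein's inequality $\|\partial_iv\|_\infty\le L\|v\|_\infty$. We also use the Bernstein–Szegő inequality $u'^2+L^2u^2\le L^2\|u\|_\infty^2$, valid for real $u\in\mathcal T_L$ in one variable [2].

Every point is within $h/2$ of a grid point in each coordinate, and $dLh/2\le\pi/8$ by (2.1). So Bernstein's inequality gives

$$\tfrac12\|v\|_\infty<\|\mathcal A^*\mathbf v\|_\infty\le\|v\|_\infty\qquad(\mathbf v\ne0).\tag{4.2}$$

## 5. Main Results

For $M\ge1$ and $n\ge0$, let $\Gamma(M,n)$ be the smallest constant such that

$$\|P_{X\cup Z}\mathbf r\|_2^2\le\Gamma(M,n)\,\|r\|_\infty^2$$

for all $X,Z\subset\mathbb T^d$ with $|X|\le n$ and $|Z|\le M$, and all $\mathbf r$ with $P_X\mathbf r=0$. The left-hand side is the energy removed by adding $Z$ to $X$ and refitting all amplitudes. By (4.2), $\|r\|_\infty$ is within a factor two of the correlation that TOMP tests.

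**Theorem 5.1 (Sharp Residual Inequality).** *If $d=1$, then*

$$c\min\{N,M(M+n)\}\le\Gamma(M,n)\le C\min\{N,M(M+n)\}.\tag{5.1}$$

*In every dimension,*

$$c_d\min\{N,M^{2d}\}\le\Gamma(M,n)\le C_d\min\{N,(M+n)^{2d}\}.\tag{5.2}$$

The lower bound in (5.1) concerns arbitrary sets $X$ and $Z$. We do not claim that TOMP selects the extremal set $X$.

**Theorem 5.2 (Reliability of the Stopping Rule).**

(a) *Suppose that TOMP, run on any data $\mathbf b$, stops with $n$ points $\Omega$ and residual $\mathbf r$. If $\theta:=4\tau^2\Gamma(M,n)<1$, then*

$$\|\mathbf r\|_2^2\le\frac1{1-\theta}\,\inf_{|Z|\le M}\|(I-P_{\Omega\cup Z})\mathbf b\|_2^2 .$$

*In particular, (1.1) implies $\|\mathbf r\|_2^2\le\|\mathbf e\|_2^2/(1-\theta)$.*

(b) *If $M\le c_d\tau^{-1/d}$, the output is nonempty for all nonzero data (1.1) with $\|\mathbf e\|_2\le\frac12\|\mathbf b\|_2$.*

(c) *If $M\ge C_d\tau^{-1/d}$ and $\tau\ge C_dN^{-1/2}$, there is $\boldsymbol\rho$ with at most $M$ nonzero entries such that $\mathcal A\boldsymbol\rho\ne0$ and the output on $\mathbf b=\mathcal A\boldsymbol\rho$ is empty.*

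For $\tau\asymp\sqrt{\log N/N}$, the critical number of sources is thus of order $(N/\log N)^{1/(2d)}$. When $d=1$, this is the order of the sparsity restriction in [12, (5.6)], although we assume no incoherence. When $d=2$, it is only a fourth root.

The same threshold applies to the Square-Root LASSO [1]. Indeed, zero minimizes $\|\mathbf b-\mathcal A\boldsymbol\rho\|_2+\tau\|\boldsymbol\rho\|_1$ exactly when $\mathbf r=\mathbf b$ satisfies (1.2).

**Theorem 5.3 (All or Nothing).** *Let $d=1$, $\mathbf e=0$ and $\tau\ge N^{-1/2}$. Then the output $\Omega$ of TOMP either contains $\operatorname{supp}(\boldsymbol\rho)$ or satisfies*

$$|\Omega|\ge\frac{c}{M\tau^2}-M.\tag{5.3}$$

*If TOMP ever selects a point $x$ with $0<|x-z|\le1/(2L)$ for a source $z$, then $z\notin\Omega$ and (5.3) holds.*

For fixed $M$ and $\tau\asymp\sqrt{\log N/N}$, the bound (5.3) is optimal up to the logarithm, since $|\Omega|\le N$. The theorem assumes noiseless data and exact arithmetic. Noise can end the run sooner.

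Part (c) of Theorem 5.2 and the lower bound in (5.2) rest on the following construction.

**Proposition 5.4 (Hidden Scenes).** *For every $M\ge1$ there is a nonzero combination $\mathbf b$ of at most $M$ columns of $\mathcal A$ whose image satisfies*

$$\|b\|_\infty\le C_d\big(N^{-1/2}+M^{-d}\big)\|\mathbf b\|_2 .$$

## 6. An Example with Two Sources

The second alternative of Theorem 5.3 occurs in the simplest scenes. Let $d=1$, let $N$ divide $K$, and take

$$\mathbf b=\mathbf a(0)+\tfrac12\mathbf a(z),\qquad z=2\pi j/N,$$

where $j$ is an integer. The sources are $j$ Rayleigh lengths apart, and their columns are exactly orthogonal.

**Proposition 6.1.** *There is an absolute constant $j_0$ such that the following hold for $j_0\le j\le L$ and $N^{-1/2}\le\tau\le1/2$.*

(a) *If $K\le cjN$, then TOMP outputs exactly $\{0,z\}$.*

(b) *If $K\ge15jN$, then TOMP never selects the brighter source $0$, and it outputs at least $c\tau^{-2}-2$ points.*

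With the usual threshold, refining the grid by a constant factor can therefore turn a perfect image into one with at least a constant times $N/\log N$ false sources.

## 7. Proofs of the Main Results

The main step is the upper bound in (5.1). By (4.1), we need a polynomial of small norm that vanishes on $X$ and equals $r$ on $Z$. We first modify $r$ so that it has many well-spaced zeros. We then multiply it by a rational function that equals one on $Z$ and has its poles at those zeros.

### 7.1. Two Lemmas

**Lemma 7.1.** *Let $E\subset\mathbb T$ be a finite union of closed arcs, of total length $|E|\le1/M$, containing $z_1,\dots,z_M$ in its interior. Let $R(x)=\sum_{i=1}^Mc_i\cot\frac{x-z_i}2$ with real $c_i$. Then*

$$\Big(\sum_ic_i\Big)^2\le M|E|\int_{\mathbb T\setminus E}R(x)^2\,dx .$$

*Proof.* For $|w|<1$ define

$$H(w)=\frac1{2\pi}\int_E\frac{e^{ix}+w}{e^{ix}-w}\,dx,\qquad\psi(w)=\sin\frac{\pi H(w)}2 .$$

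Since $0<\operatorname{Re}H<1$, we have $\operatorname{Re}\psi>0$. The function $H$ extends continuously to the interior of $E$, and $\operatorname{Re}H=1$ there. So $\psi=\cosh(\frac\pi2\operatorname{Im}H)\ge1$ on the interior of $E$. Also $\psi(0)=\sin(|E|/4)$.

Put $\psi_i=\psi(e^{iz_i})\ge1$ and

$$\Phi(w)=\prod_{i=1}^M\frac{\psi_i-\psi(w)}{\psi_i+\psi(w)} .$$

Then $\Phi$ is analytic with $|\Phi|\le1$. It is real on the interior of $E$ and vanishes at each $e^{iz_i}$. Each factor of $\Phi(0)$ lies in $[1-2\psi(0),1]$, so

$$\Phi(0)\ge1-M|E|/2\ge1/2 .$$

The boundary function $g(x)=\operatorname{Im}\Phi(e^{ix})$ vanishes on the interior of $E$, and

$$\operatorname{mean}g^2\le\operatorname{mean}|\Phi-\Phi(0)|^2\le1-\Phi(0)^2\le M|E| .$$

The Schwarz formula reads

$$\Phi(w)=\Phi(0)+\frac i{2\pi}\int_{\mathbb T\setminus E}\frac{e^{ix}+w}{e^{ix}-w}\,g(x)\,dx .$$

Letting $w$ tend to $e^{iz_i}$ gives

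$$0=\Phi(0)+\frac1{2\pi}\int_{\mathbb T\setminus E}g(x)\cot\frac{x-z_i}2\,dx .$$

Multiply by $c_i$, sum over $i$, and apply the Cauchy–Schwarz inequality. We obtain

$$\frac14\Big(\sum_ic_i\Big)^2\le\frac{M|E|}{2\pi}\int_{\mathbb T\setminus E}R^2\,dx,$$

which implies the claim. ∎

**Lemma 7.2.** *Let $S\subset\mathbb T$ have $s$ points, where $1\le s<L$, and put $J=2(L-s)$. There are a real $u\in\mathcal T_L$ and points $y_1<\dots<y_J<y_{J+1}=y_1+2\pi$ such that*

$$u|_S=0,\qquad\|u\|_\infty=1,\qquad u(y_j)=(-1)^j,\qquad y_{j+1}-y_j\ge\pi/L .$$

*Proof.* This is Chebyshev's alternation argument with a weight. Put $\ell=L-s$ and $W(x)=\prod_{y\in S}\sin^2\frac{x-y}2$. Minimize $\|W\cdot(\cos\ell x-T)\|_\infty$ over real $T\in\mathcal T_{\ell-1}$. Let $u$ be the minimizing product, divided by its supremum norm.

The set $\{|u|=1\}$ is finite, and $W>0$ on it. Suppose that $u$ changes sign at most $2\ell-2$ times along this set, in cyclic order. Then some real $T\in\mathcal T_{\ell-1}$ has the sign of $u$ on the whole set. For small $\epsilon>0$ we get $\|u-\epsilon WT\|_\infty<1$, contradicting minimality.

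The number of sign changes is even, so it is at least $2\ell$. This gives the points $y_j$. By the Bernstein–Szegő inequality, $\arccos u$ is $L$-Lipschitz, which gives their spacing. ∎

### 7.2. The Upper Bound in Dimension One

The bound $\Gamma\le N$ follows from $\|r\|^2\le N\|r\|_\infty^2$.

For the other bound we may assume that $X$ and $Z=\{z_1,\dots,z_M\}$ are disjoint and $|X|=n$. Put $s=M+n$. If $Ms>L/(32\pi)$, the bound $\Gamma\le N$ suffices. So assume $Ms\le L/(32\pi)$.

The real and imaginary parts of $r$ lie in $\mathcal T_L$ and vanish on $X$. We may therefore assume that $r$ is real and $\|r\|_\infty\le1$. By (4.1), it suffices to find $F\in\mathcal T_L$ with $F=r$ on $X\cup Z$ and $\|F\|^2\le CMs$.

*Step 1: creating zeros.* Take $u$ and $y_j$ from Lemma 7.2 with $S=X\cup Z$, and set $p=r+2u$. Then

$$p=r\text{ on }S,\qquad\|p\|_\infty\le3,\qquad(-1)^jp(y_j)\ge1 .$$

Choose a zero $t_j\in(y_j,y_{j+1})$ of $p$ for each $j$, with indices read cyclically. Since $|p'|\le3L$, the point $t_j$ is at least $1/(3L)$ away from both ends of this interval. Thus the $t_j$ are $2/(3L)$-separated.

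Let $\mathcal J=\{j:t_j\notin S\}$. For $\alpha\in\mathbb R^{\mathcal J}$ define

$$F_\alpha(x)=\frac{p(x)}N\sum_{j\in\mathcal J}\alpha_j\cot\frac{x-t_j}2 .$$

We have $\cot\frac{x-t}2=i\frac{e^{ix}+e^{it}}{e^{ix}-e^{it}}$ and $p(t_j)=0$, so $F_\alpha\in\mathcal T_L$. Also $F_\alpha$ vanishes on $X$.

*Step 2: the norm of $F_\alpha$.* We claim that

$$\|F_\alpha\|^2\le C\|\alpha\|_2^2 .\tag{7.1}$$

By Parseval's identity, $\|F_\alpha\|\le e\,\|F_\alpha(\cdot+i/L)\|$. The maximum principle, applied to the polynomial $e^{iLx}p(x)$ in the variable $e^{ix}$, gives $|p(x+i/L)|\le3e$. Moreover,

$$\cot\frac{x+i/L-t}2=-i\Big(1+2\sum_{k\ge1}e^{-k/L}e^{ik(x-t)}\Big).$$

Let $\mathcal P(t)=1+2\sum_{k\ge1}e^{-2k/L}\cos kt$ be the Poisson kernel. It satisfies $0\le\mathcal P(t)\le CL/(1+L^2|t|^2)$. Then

$$\operatorname{mean}\Big|\sum_j\alpha_j\cot\frac{x+i/L-t_j}2\Big|^2=\sum_{j,l}\alpha_j\alpha_l\big(2\mathcal P(t_j-t_l)-1\big)\le CL\|\alpha\|_2^2 .$$

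The last inequality holds because separation of the $t_j$ gives $\sum_l\mathcal P(t_j-t_l)\le CL$ for every $j$. Combining these estimates proves (7.1).

*Step 3: a sampling inequality.* We claim that every $R(x)=\sum_ic_i\cot\frac{x-z_i}2$ with real coefficients satisfies

$$\Big(\sum_ic_i\Big)^2\le\frac{CMs}{N^2}\sum_{j\in\mathcal J}R(t_j)^2 .\tag{7.2}$$

Assume that the $c_i$ are not all zero. Call the closed arc $I_j=[t_j,t_{j+1}]$ *bad* if it is longer than $4\pi/L$, or if it contains a point of $S$ or a zero of $R'$. Let $E$ be the union of the bad arcs. Its interior contains $Z$.

To estimate $|E|$, put $\sigma_j=y_{j+1}-y_j-\pi/L\ge0$. Then

$$\sum_j\sigma_j=\frac{2\pi s}L,\qquad|I_j|\le\frac{2\pi}L+\sigma_j+\sigma_{j+1}.$$

An arc longer than $4\pi/L$ thus has $|I_j|\le2(\sigma_j+\sigma_{j+1})$. The long arcs have total length at most $8\pi s/L$.

The function $R'(x)\prod_i\sin^2\frac{x-z_i}2$ is a nonzero trigonometric polynomial of degree at most $M-1$. So $R'$ has at most $2M-2$ zeros. Each of these zeros, and each point of $S$, lies in at most two arcs. There are therefore at most $6s$ other bad arcs, of total length at most $24\pi s/L$. Hence

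$$|E|\le32\pi s/L\le1/M .$$

On an arc that is not bad, $R$ is monotone and both endpoints have indices in $\mathcal J$. So $\int_{I_j}R^2\le\frac{4\pi}L\big(R(t_j)^2+R(t_{j+1})^2\big)$. Summing over these arcs gives

$$\int_{\mathbb T\setminus E}R^2\,dx\le\frac{8\pi}L\sum_{j\in\mathcal J}R(t_j)^2 .$$

Lemma 7.1 now yields (7.2).

*Step 4: duality.* By (7.2), the map $(R(t_j)/N)_{j\in\mathcal J}\mapsto-\sum_ic_i$ is a well-defined linear functional on a subspace of $\mathbb R^{\mathcal J}$. Its norm is at most $C\sqrt{Ms}$. Let $\alpha$ be the vector in this subspace that represents it. Then $\|\alpha\|_2^2\le CMs$, and

$$\frac1N\sum_{j\in\mathcal J}\alpha_j\cot\frac{z_i-t_j}2=1\qquad(1\le i\le M).$$

Thus $F_\alpha=p=r$ on $Z$, and $F_\alpha=0=r$ on $X$. By (7.1), $\|F_\alpha\|^2\le CMs$. ∎

### 7.3. The Upper Bound in Every Dimension

Put $s=M+n$, $\ell=\lceil L/2\rceil$ and $L'=\lfloor\ell/2\rfloor$. For any set $Y\subset\mathbb T$ of at most $s$ points, there is a trigonometric polynomial $\phi$ with frequencies in $[0,\ell]$ such that

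$$\phi=1\text{ on }Y,\qquad\operatorname{mean}|\phi|^2\le Cs^2/L .\tag{7.3}$$

If $L'=0$, take $\phi=1$. Otherwise apply section 7.2 in degree $L'$ with $X=\emptyset$, $Z=Y$ and $r=e^{-iL'x}$, and multiply the interpolant by $e^{iL'x}$.

Now let $r\in\mathcal T_L$ in $d$ variables, and let $S\subset\mathbb T^d$ have at most $s$ points. Let $\phi_i$ satisfy (7.3) for the set of $i$-th coordinates of $S$.

The five multipliers

$$\chi_j(k)=(1-|k-j\ell|/\ell)_+,\qquad-2\le j\le2,$$

sum to one on $[-L,L]$. Each acts by convolution with a modulated Fejér kernel, so it does not increase the supremum norm. Applying them in every variable gives

$$r=\sum_{j\in\{-2,\dots,2\}^d}r_j,\qquad\|r_j\|_\infty\le\|r\|_\infty .$$

If $j_i\le0$, the frequencies of $r_j$ in the variable $x_i$ lie in $[-L,\ell-1]$, and we put $\phi_{i,j}=\phi_i$. If $j_i>0$, they lie in $[1,L]$, and we put $\phi_{i,j}=\overline{\phi_i}$. Since $2\ell-1\le L$, the function

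$$F(x)=\sum_jr_j(x)\prod_{i=1}^d\phi_{i,j}(x_i)$$

belongs to $\mathcal T_L$. It equals $r$ on $S$, and

$$\|F\|\le5^d\sqrt N\,(Cs^2/L)^{d/2}\|r\|_\infty\le C_ds^d\|r\|_\infty .$$

By (4.1) and the trivial bound $\Gamma\le N$, this proves the upper bound in (5.2). ∎

### 7.4. Proof of Proposition 5.4

We concentrate the data at a corner of the aperture. Put $\mu=\lceil M/(2d+2)\rceil$. Let $q$ be the polynomial of degree $(d+1)(\mu-1)$ defined by

$$q(\sin^2\vartheta)=\Big(\frac{\sin\mu\vartheta}{\mu\sin\vartheta}\Big)^{2d+2}.$$

For $0\le\xi\le1$ we have $0\le q(\xi)\le\min\{1,(\mu^2\xi)^{-d-1}\}$. For $0\le\xi\le\mu^{-2}$ we have $q(\xi)\ge(2/\pi)^{2d+2}$.

For $k\in\{-L,\dots,L\}^d$ set

$$j(k)=\sum_i(L-k_i),\qquad\xi_k=\frac{\sin(h\,j(k))}{\sin(2dLh)},\qquad b_k=q(\xi_k).$$

The entry $b_k$ is a trigonometric polynomial in $h\sum_ik_i$ of degree at most $(d+1)(\mu-1)$. So $\mathbf b$ is a combination of at most $2(d+1)(\mu-1)+1\le M$ columns, located at multiples of $(h,\dots,h)$.

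By (2.1), $2dLh\le\pi/2$. Hence $\xi_k\in[0,1]$ and $j(k)/(2dL)\le\xi_k\le j(k)/L$. Put $\Lambda=L/\mu^2$.

At most $(j+1)^{d-1}$ indices have $j(k)=j$, and at least $c_d(1+\Lambda)^d$ indices have $j(k)\le\Lambda$. Therefore

$$\sum_kb_k\le\sum_{j\ge0}(j+1)^{d-1}\min\{1,(2d\Lambda/j)^{d+1}\}\le C_d(1+\Lambda)^d,\qquad\|\mathbf b\|_2^2\ge c_d(1+\Lambda)^d .$$

It follows that

$$\|b\|_\infty\le N^{-1/2}\sum_kb_k\le C_dN^{-1/2}(1+\Lambda)^{d/2}\|\mathbf b\|_2\le C_d\big(N^{-1/2}+\mu^{-d}\big)\|\mathbf b\|_2 .$$

Since $\mu\ge M/(2d+2)$, the proposition follows. ∎

### 7.5. The Lower Bounds in Theorem 5.1

Taking $X=\emptyset$ and $\mathbf r=\mathbf b$ from Proposition 5.4 gives the lower bound in (5.2). It remains to show that $\Gamma(M,n)\ge c\min\{N,Mn\}$ when $d=1$ and $n\ge1$. Decreasing $M$ by one if necessary, we may assume that $M$ is odd.

Put $\nu=\lceil n/2\rceil$ and $t_k=\pi k/L$ for $-L<k\le L$. Take

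$$r(x)=\sin Lx,\qquad X=\{t_k:|k|<\nu\},\qquad Z=\{\delta,2\delta,\dots,M\delta\}.$$

By (4.1), there is $F_\delta\in\mathcal T_L$ that equals $r$ on $X\cup Z$ and has $\|F_\delta\|^2\le\Gamma(M,n)$. Let $F$ be a subsequential limit as $\delta\to0$.

The functions $F_\delta/\sin Lx$ are analytic for $|x|<\pi/L$ and equal one on $Z$. By Hurwitz's theorem, $G=F/\sin Lx$ satisfies $G(x)=1+O(x^M)$ at zero. Partial fractions in $e^{ix}$ give

$$G(x)=\gamma+\frac1{2L}\sum_{t_k\notin X}(-1)^kF(t_k)\cot\frac{x-t_k}2,\tag{7.4}$$

where $\gamma=i(\hat F_L-\hat F_{-L})$ and $\hat F_k$ denotes a Fourier coefficient. By Parseval's identity,

$$|\gamma|^2\le2\|F\|^2/N,\qquad\sum_k|F(t_k)|^2\le2\|F\|^2 .$$

Let $T_M$ be the Chebyshev polynomial, and put $a=\pi\nu/(2L)$ and $Q(\kappa)=T_M(a\kappa)$. For $t_k\notin X$ we have $a|\cot(t_k/2)|\le\nu/|k|\le1$. Since $M$ is odd, $|T_M(y)|\le\min\{1,M|y|\}$ on $[-1,1]$. Hence

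$$\sum_{t_k\notin X}Q\big(\cot(t_k/2)\big)^2\le\sum_{k\ne0}\min\{1,(M\nu/k)^2\}\le4M\nu .$$

The derivative $\partial_x^l\cot\frac{t-x}2$ at $x=0$ is a polynomial of degree $l+1$ in $\kappa=\cot(t/2)$. For $l\ge1$ it is divisible by $1+\kappa^2$. As $Q$ is odd, there are therefore numbers $\lambda_l$ with

$$Q\big(\cot(t/2)\big)=\sum_{l=0}^{M-1}\lambda_l\,\partial_x^l\cot\frac{t-x}2\Big|_{x=0},\qquad\lambda_0=Q(i)/i .$$

Here $|\lambda_0|=\sinh(M\operatorname{arsinh}a)\ge Ma$.

Apply the functional $\sum_l\lambda_l\partial_x^l|_{x=0}$ to (7.4). The left-hand side becomes $\lambda_0$. Dividing by $\lambda_0$ and using the Cauchy–Schwarz inequality, we get

$$1\le|\gamma|+\frac{\sqrt2\,\|F\|\cdot2\sqrt{M\nu}}{2LMa}\le C\|F\|\big(N^{-1/2}+(Mn)^{-1/2}\big).$$

Thus $\Gamma(M,n)\ge\|F\|^2\ge c\min\{N,Mn\}$. This completes the proof of Theorem 5.1. ∎

### 7.6. Proofs of Theorems 5.2 and 5.3

*Proof of Theorem 5.2.* Let $S=\Omega\cup Z$ with $|Z|\le M$. By (4.2) and (1.2),

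$$\|P_S\mathbf r\|_2^2\le\Gamma(M,n)\|r\|_\infty^2\le\theta\|\mathbf r\|_2^2 .$$

Since $(I-P_S)\mathbf r=(I-P_S)\mathbf b$, we obtain $(1-\theta)\|\mathbf r\|_2^2\le\|(I-P_S)\mathbf b\|_2^2$. For $Z=\operatorname{supp}(\boldsymbol\rho)$, the right-hand side is at most $\|\mathbf e\|_2^2$. This proves (a).

For (b), choose $c_d$ so that (5.2) gives $4\tau^2\Gamma(M,0)\le1/2$. If the output were empty, (a) would give $\|\mathbf b\|_2^2\le2\|\mathbf e\|_2^2\le\frac12\|\mathbf b\|_2^2$. This is impossible for $\mathbf b\ne0$.

For (c), the vector in Proposition 5.4 satisfies (1.2) when $C_d$ is large enough. ∎

*Proof of Theorem 5.3.* Suppose that some source is missing from $\Omega$, and put $n=|\Omega|$.

If $4\tau^2\Gamma(M,n)\ge1$, then (5.1) gives (5.3). Otherwise, Theorem 5.2(a) gives $\mathbf r=0$. The columns indexed by $\Omega\cup\operatorname{supp}(\boldsymbol\rho)$ are then linearly dependent. Any $N$ columns are independent, by Vandermonde's determinant. So $n+M>N\ge\tau^{-2}$, and (5.3) holds again.

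For the last assertion, suppose that $x$ is selected after $y$. Let $\mathbf r$ be the residual at the step that selects $x$. Then $r(y)=0$, and (4.2) and Bernstein's inequality give

$$\tfrac12\|r\|_\infty<|r(x)|\le L\,|x-y|\,\|r\|_\infty .$$

Any two points of $\Omega$ are therefore more than $1/(2L)$ apart. If $x\in\Omega$ and $0<|x-z|\le1/(2L)$, then $z\notin\Omega$. ∎

### 7.7. Proof of Proposition 6.1

The image of the data is

$$b(x)=D(x)+\tfrac12D(x-z),\qquad D(x)=\frac{\sin(Nx/2)}{N\sin(x/2)} .$$

We use the elementary bounds $|D(x)|\le\pi/(N|x|)$ and $|D'(x)|\le\pi/|x|$. We also use $0\le D(x)\le1-cN^2x^2$ for $|x|\le2\pi/N$. Together they give $|D(x)|\le1-c$ for $|x|\ge1/(2L)$.

If $|x-z|\ge z/2$, then $|D(x-z)|\le1/j$. Otherwise $|x|>z/2$, and $|D(x)|\le1/j$. So, if $j_0$ is large enough,

$$|b(x)|<1=b(0)\qquad\text{for }|x|\ge1/(2L).$$

Since $\tau\|\mathbf b\|_2\le\sqrt5/4<1$, TOMP selects a first point. That point satisfies $|x|<1/(2L)$.

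(a) For $|x|<1/(2L)$ we have $|x-z|\ge z/2$, and therefore $|D'(x-z)|\le N/j$. Since $D(z)=0$,

$$-\tfrac12\le b(x)\le1-cN^2x^2+\frac{N|x|}{2j}.$$

Nonzero grid points have $|x|\ge2\pi/K$. If $K/(jN)$ is below a small absolute constant, the right-hand side is less than one at all such points. The first selection is then $0$.

By orthogonality, the next residual is $\frac12\mathbf a(z)$. So TOMP selects $z$ and then stops.

(b) We have

$$|b'(0)|=\frac1{4\sin(z/2)}\ge\frac N{4\pi j},\qquad\|b''\|_\infty\le\tfrac32L^2\le\tfrac38N^2 .$$

For one choice of sign, Taylor's formula gives

$$b(\pm h)\ge1+\frac{Nh}{4\pi j}-\frac3{16}N^2h^2>1,$$

because $h\le2\pi/(15jN)<4/(3\pi jN)$. The first selected point thus satisfies $0<|x|<1/(2L)$. Theorem 5.3 with $M=2$ completes the proof. ∎

## 8. Conclusions

For uniform Fourier measurements over a full field of view, the stopping rule of TOMP can be analyzed without incoherence. In dimension one, the worst-case ratio between the energy removable by $M$ further columns and the largest squared correlation is of order $\min\{N,M(M+n)\}$. In dimension $d$, at the usual threshold, the smallest hidden scenes have order $(N/\log N)^{1/(2d)}$ sources. The same inequality shows that, on noiseless one-dimensional data with a fixed number of sources, missing one source forces at least order $N/\log N$ false discoveries.

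We have not determined the sharp dependence on $n$ when $d\ge2$, or the number of false sources when the noise is small but nonzero. The corresponding bounds for round apertures and for smaller image windows also remain open.
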